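\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large The critical time horizon for the optimality conditions\\[2pt]
of a state constrained SARS-CoV-2 control problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small Abstract. We consider Marinoschi's control problem for the
SAILR epidemic model, in which two constant detection rates in $[0,1]$ are
chosen subject to an upper bound on the isolated class. Its first order
optimality conditions, with a measure as multiplier, are known on a short time
interval. We determine how long an interval can be guaranteed uniformly over
all data with rates at most $B$, for large $B$. If immunity may wane, the answer
has order $(\log B)/B$, which is the order of the original local result. The
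counterexample has constant transmission rates and a time dependent waning
rate. If immunity is permanent, the order is $(\log B)^2/B$, with leading
constant $6.188\ldots$ when the symptomatic class is absent. If immunity is
permanent and the transmission rates are nonincreasing, the conditions hold for
every horizon $T\le1$, however large the rates, while for every $T>1$ they fail
for suitable data with constant rates. In each counterexample they fail at
every global minimizer.}

\section{Introduction}

Testing acts in two opposite ways on the number of people in isolation. It
moves infected individuals into isolation, and it reduces the number of those
who will have to be isolated later. When the isolation capacity is limited, the
two effects may cancel at the optimal testing rate, and then the capacity
constraint need not have a Lagrange multiplier.

Marinoschi \cite{M} introduced a model for SARS-CoV-2 with five compartments
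and studied the optimal choice of constant detection rates under such a
constraint. Her Theorem 2.8 gives the optimality conditions in normal form,
that is, with a nonzero multiplier for the cost, for horizons $T<T_{loc}$. The
time $T_{loc}$ is defined by equations of the form $t^{3/2}e^{Gt}=K$. Here $G$
grows linearly with the rates, and $K$ depends on the cost, the capacity, the
recovery rate in isolation and the optimal solution. For fixed $K$, this time
has order $(\log G)/G$.

Epidemic problems with a state constraint and time dependent controls are
treated, for instance, in \cite{AFG}, \cite{BPSV} and \cite{PGM}, and
sufficient conditions for normality are given in \cite{BPSV}. In the general
theory, normality is usually derived from a control that points into the
constraint set \cite{RV}. That argument modifies the control near the contact
times, which is impossible for constant controls. We know of no published
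result deciding whether the restriction on $T$ in \cite{M} is necessary.

We show that it is necessary, and we find how far it can be relaxed. Several
ingredients come from earlier work. The constraint qualification in Proposition
2.1 is standard \cite{BS}. The special role of nonincreasing transmission rates
was pointed out, for the final size of the SIR model, by Chikina and Pegden
\cite{CP}. Two of our examples use subharmonic resonance, which is well known
in seasonally forced epidemics \cite{Sm}, together with the recovery of a rate
from a prescribed prevalence curve \cite{PWW}. Exact growth estimates for
$y''+p(t)y=0$ are classical (see \cite{LM}). We prove the form needed here in
Lemma 4.1 and claim no novelty for it.

\subsection{Mathematical model}

Let $X=(S,A,I,L,R)$ be the fractions of susceptible, undetected asymptomatic,
undetected symptomatic, isolated and recovered individuals. Put
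\[
\lambda=\beta_AA+\beta_II,\qquad k_1=\sigma+\mu_A+l_A,\qquad k_2=\mu_I+l_I .
\]
The SAILR model of \cite{M} is
\begin{equation}\label{model}
\begin{gathered}
S'=-\lambda S+\xi R,\qquad A'=\lambda S-k_1A,\qquad I'=\sigma A-k_2I,\\
L'=l_AA+l_II-\mu_LL,\qquad R'=\mu_AA+\mu_II+\mu_LL-\xi R .
\end{gathered}
\end{equation}
The transmission rates $\beta_A,\beta_I$ and the waning rate $\xi$ are
nonnegative functions in $L^\infty(0,\infty)$, and $\sigma,\mu_A,\mu_I,\mu_L$
are nonnegative constants. We call these seven coefficients \emph{the rates}.
The components of $X(0)=(S_0,A_0,I_0,L_0,R_0)$ are nonnegative with sum $1$,
and this persists for $t>0$. The solution is real analytic in the control
$l=(l_A,l_I)$.

If $\sigma=I_0=0$, then $I\equiv0$. We call this the \emph{one-stage model}.

\subsection{Problem statement}

\textbf{Problem $(P)$.} Given $T,\alpha_0,\alpha_1>0$ and $\widehat L>L_0$,
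minimize
\[
J(l)=\frac{\alpha_0}2\int_0^T(A^2+I^2)\,dt+\frac{\alpha_1}2(l_A^2+l_I^2)
\]
over $l\in U=[0,1]^2$, subject to \eqref{model} and $L\le\widehat L$ on $[0,T]$.

The admissible set is compact and contains $0$, so there is a solution. By an
optimal control we mean a global minimizer. Let $l^*$ be optimal, with state
$X$ and contact set $\mathcal T=\{t\in[0,T];\ L(t)=\widehat L\}$. We say that
$l^*$ is \emph{normal} if there is a finite measure $\nu\ge0$ on $\mathcal T$
such that the solution of the dual system
\begin{equation}\label{dual}
\begin{aligned}
p_S'&=\lambda(p_S-p_A),\qquad p_R'=\xi(p_R-p_S),\\
p_A'&=\beta_AS(p_S-p_A)+k_1p_A-\sigma p_I-l_A^*p_L-\mu_Ap_R-\alpha_0A,\\
p_I'&=\beta_IS(p_S-p_A)+k_2p_I-l_I^*p_L-\mu_Ip_R-\alpha_0I,\\
p_L(t)&=\nu((t,T])+\mu_L\int_t^T(p_R-p_L)\,dt',\qquad p(T)=0,
\end{aligned}
\end{equation}
satisfies
\begin{equation}\label{proj}
\begin{aligned}
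l_A^*&=P_{[0,1]}\Big(\frac1{\alpha_1}\int_0^TA(p_A-p_L)\,dt\Big),\\
l_I^*&=P_{[0,1]}\Big(\frac1{\alpha_1}\int_0^TI(p_I-p_L)\,dt\Big),
\end{aligned}
\end{equation}
where $P_{[0,1]}$ is the projection on $[0,1]$. These are the conditions of
\cite[Theorem 2.8]{M}. The equation for $p_L$ is written in integrated form to
account for a possible atom of $\nu$ at $T$.

The \emph{critical horizon} of a class of data is the infimum of all $T$ for
which some problem in the class has an optimal control that is not normal. We
consider data with all rates at most $B$, and with arbitrary initial values,
capacity and weights. The critical horizon is denoted by
\begin{itemize}
\item $T_{all}(B)$, if nothing else is assumed;
\item $T_{imm}(B)$, if $\xi=0$;
\item $T_{one}(B)$, if $\xi=0$ and $\sigma=I_0=0$;
\item $T_{mon}(B)$, if $\xi=0$ and $\beta_A,\beta_I$ are nonincreasing.
\end{itemize}
Let $u_*>0$ solve $u_*\tanh u_*=1$, and let
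\[
c_*=\frac{u_*}{\cosh u_*}=\frac1{\sinh u_*}=0.6627\ldots
\]
be the Laplace limit. Our main result, Theorem 4.3, says that as $B\to\infty$,
\[
\begin{aligned}
T_{all}(B)&\asymp\frac{\log B}B,&\qquad T_{imm}(B)&\asymp\frac{(\log B)^2}B,\\
T_{one}(B)&\sim\frac e{c_*^2}\,\frac{(\log B)^2}B,&
T_{mon}(B)&\downarrow1 .
\end{aligned}
\]
The symbol $\asymp$ means that the ratio lies between two positive constants.

Section 2 proves normality on short intervals by estimating the system in
variations. Section 3 constructs problems without normal optimal controls. The
two sides are compared in Section 4, and Section 5 contains final comments.

\section{The optimality conditions on short intervals}

\subsection{The system in variations}

Let $\nabla$ be the gradient with respect to $l$. We set
$\delta X=l\cdot\nabla X$, the derivative of the state when both detection
rates are raised in the same proportion.

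\stm{Proposition 2.1}\textit{An optimal control $l^*$ is normal if and only if
there is a finite measure $\nu\ge0$ on $\mathcal T$ such that}
\begin{equation}\label{kkt}
\Big(\nabla J(l^*)+\int\nabla L(t;l^*)\,d\nu(t)\Big)\cdot(l-l^*)\ge0
\quad\textit{for all }l\in U .
\end{equation}
\textit{This is the case if, at $l^*$, we have $\delta A\ge-\vartheta A$ and
$\delta I\ge-\vartheta I$ with a function $\vartheta(t)<1$ on $[0,T)$.}

\stm{Proof}Differentiate \eqref{model} with respect to $l$, multiply by the
solution of \eqref{dual} and integrate by parts. This gives
\[
\nabla J+\int\nabla L\,d\nu
=\alpha_1l^*-\Big(\int_0^TA(p_A-p_L)\,dt,\ \int_0^TI(p_I-p_L)\,dt\Big),
\]
so \eqref{proj} and \eqref{kkt} are equivalent.

If $\mathcal T$ is empty, \eqref{kkt} holds with $\nu=0$. Otherwise, consider
the convex set
\[
\big\{\big(\nabla J(l^*)\cdot(l-l^*),\ \nabla L(\cdot\,;l^*)\cdot(l-l^*)\big);\
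l\in U\big\}\subset\mathbb R\times C(\mathcal T).
\]
It contains no strictly negative pair, since a short step towards the
corresponding $l$ would be admissible and would lower the cost. By separation,
there are $\nu_0\ge0$ and $\nu\ge0$, not both zero, such that \eqref{kkt} holds
with $\nu_0\nabla J$ in place of $\nabla J$.

Let $t\in\mathcal T$. As $L(t)>L_0$, the function $l_A^*A+l_I^*I$ does not
vanish identically on $(0,t)$. The hypothesis therefore yields
\[
\delta L(t)=\int_0^te^{-\mu_L(t-t')}
\big(l_A^*(A+\delta A)+l_I^*(I+\delta I)\big)\,dt'>0 .
\]
If $\nu_0=0$, the choice $l=0$ gives $\int\delta L\,d\nu\le0$, a contradiction.
We divide by $\nu_0$.\eop

For the estimates we use the \emph{fast time} $Bt$, still denoted by $t$. All
rates are divided by $B$ and keep their names, so they are at most $1$. The
detection rates become $\omega l_A$ and $\omega l_I$, also inside $k_1,k_2$,
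and the horizon becomes $\tau$, where
\[
\omega=1/B,\qquad\tau=BT .
\]
Our bounds will not depend on $X(0)$, and $X,\delta X$ are continuous in $X(0)$.
We may thus assume that $S_0,A_0,I_0>0$. The relative variations
$s=\delta S/S$, $a=\delta A/A$, $i=\delta I/I$ vanish at $t=0$, and
\begin{equation}\label{ai}
\begin{aligned}
a'&=\beta_ASs+\beta_IS\frac IA(s+i-a)-\omega l_A,\\
i'&=\sigma\frac AI(a-i)-\omega l_I .
\end{aligned}
\end{equation}
The ratios $I/A$ and $A/I$ have no uniform bound. The next result removes them.

\stm{Proposition 2.2}\textit{Let $0<\kappa\le1$ and $\Sigma\ge0$. Assume that
$S\le\kappa^2$ and $s\le\Sigma$ on $[t_0,t_0+\ell]$, and that
$a(t_0),i(t_0)\le m_0$. Then, on this interval,}
\begin{equation}\label{cmp}
a,\ i\le m_0+(1+3\kappa\ell)\Sigma+\omega\ell .
\end{equation}
\textit{The same statement holds for $(-s,-a,-i)$.}

\stm{Proof}The function $z=\kappa I/(A+\kappa I)\in(0,1)$ satisfies
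\[
z'=\kappa\sigma(1-z)^2-\beta_ASz(1-z)-\beta_ISz^2/\kappa+(k_1-k_2)z(1-z).
\]
If $k_1\ge k_2$, then $z'\ge-\kappa$ and we put $(\zeta_A,\zeta_I)=(z,0)$. If
$k_1<k_2$, then $z'\le\kappa$ and we put $(\zeta_A,\zeta_I)=(1,1-z)$. In both
cases $\zeta_A-\zeta_I=z$, and $\zeta_A,\zeta_I$ have values in $[0,1]$ and
derivatives at least $-\kappa$. Define
\[
\bar m=m_0+(3\kappa\Sigma+\omega)(t-t_0),\qquad
\bar a=\bar m+\Sigma\zeta_A,\qquad \bar\imath=\bar m+\Sigma\zeta_I .
\]
Then $\bar a',\bar\imath'\ge2\kappa\Sigma+\omega$. Since $(1-z)I/A=z/\kappa$,
\[
\beta_ASs+\beta_IS\frac IA(s+\bar\imath-\bar a)\le2\kappa\Sigma,\qquad
\sigma\frac AI(\bar a-\bar\imath)\le\kappa\Sigma .
\]
So $(\bar a,\bar\imath)$ is a supersolution of the cooperative system
\eqref{ai}, which proves \eqref{cmp}. The argument does not depend on the signs
of the terms $\omega l_A$ and $\omega l_I$.\eop

\subsection{Estimates for the variations}

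\stm{Proposition 2.3}\textit{For all data, $a(t),i(t)\ge-\omega(e^{5t}-1)$.}

\stm{Proof}Regard $\lambda$ as a given function and write \eqref{model} as
$X'=\mathcal M(t)X$. The off-diagonal entries of $\mathcal M$ are nonnegative
and its columns have sum zero. Hence its evolution matrix $\mathcal E(t,t')$ is
nonnegative, with columns of sum one. If $e_S,\dots,e_R$ are the coordinate
vectors, then
\[
\delta X'=\mathcal M\,\delta X+S\,\delta\lambda\,(e_A-e_S)
+\omega l_AA(e_L-e_A)+\omega l_II(e_L-e_I).
\]
Since $|\delta\lambda|\le\|\delta X\|_1$, Gronwall's lemma gives
$\|\delta X(t)\|_1\le\omega(e^{2t}-1)$.

The sum of the last two terms is at least $-\omega X$ componentwise, and
$\mathcal E(t,t')X(t')=X(t)$. Also $S(t')\le e^{t-t'}S(t)$ for $t'\le t$,
because $\lambda\le1$. Variation of constants now gives
\[
s(t)\ge-\omega\int_0^te^{t-t'}(e^{2t'}-1)\,dt'-\omega t
=-\omega\big((e^t-1)^2+t\big).
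\]
By Proposition 2.2 on $[0,t]$, with $\kappa=1$, both $-a(t)$ and $-i(t)$ are at
most
\[
\omega(1+3t)\big((e^t-1)^2+2t\big)\le\omega e^{3t}(e^{2t}-1)\le\omega(e^{5t}-1).
\]
\eop

\stm{Proposition 2.4}\textit{If $\xi=0$ and $\tau\ge1$, then
$|a|,|i|\le\omega\tau e^{34\sqrt\tau}$ on $[0,\tau]$.}

\stm{Proof}Put $m=\max\{|a|,|i|\}$. We have $S'=-\lambda S$ and
$|s'|=|\delta\lambda|\le\lambda m$. Let $t_*$ be the first time in $[0,\tau]$
at which $S\le\tau^{-2}$, or $t_*=\tau$ if there is none. Set
\[
W=1+\sqrt{\tau S},\qquad E=m+W|s|+\omega\tau,\qquad
\Xi(t)=\frac t{\sqrt\tau}+\int_0^t\lambda W\,dt' .
\]
On $[0,t_*]$ we have $\int\lambda\le2\log\tau$ and $\int\lambda\sqrt S\le2$,
so $\Xi(t_*)\le5\sqrt\tau$. Divide $[0,t_*]$ into at most $20\sqrt\tau+1$
intervals, on each of which $\Xi$ increases by at most $1/4$.

Take one of them, with left end $t_0$. Its length is at most $\sqrt\tau/4$, and
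on it $\int\lambda\le1/4$. Hence $W\ge W(t_0)/2$ there, and
$W(t_0)\int\lambda\le1/2$. Let $m_1$ and $\Sigma$ be the maxima of $m$ and
$|s|$ on the interval. Proposition 2.2 with $\kappa^2=S(t_0)$, and the bound
for $s'$, give
\[
m_1\le m(t_0)+W(t_0)\Sigma+\omega\tau,\qquad
W(t_0)\Sigma\le W(t_0)|s(t_0)|+m_1/2 .
\]
Thus $m_1\le2E(t_0)$, and $E\le4E(t_0)$ on the interval. As $E(0)=\omega\tau$,
\[
E\le4^{20\sqrt\tau+1}\omega\tau\quad\text{on }[0,t_*].
\]

After $t_*$ we use absolute variations. For $V=|\delta A|+|\delta I|\le m$,
the inequalities $S\le\tau^{-2}$ and $k_1\ge\sigma$ imply
\[
V'\le\tau^{-2}(|s|+V)+\omega,\qquad|s'|\le V .
\]
So $N=V+|s|/\tau$ satisfies $N'\le2N/\tau+\omega$, whence
$|s|\le e^2\tau E(t_*)$. Proposition 2.2 with $\kappa=1/\tau$ gives
$m\le31\tau E(t_*)$ on $[t_*,\tau]$. Finally,
$31\tau\,4^{20\sqrt\tau+1}\le e^{34\sqrt\tau}$.\eop

\stm{Proposition 2.5}\textit{If $\xi=0$ and $\beta_A,\beta_I$ are
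nonincreasing, then $a(t),i(t)\ge-\omega t$.}

\stm{Proof}Let $Y_A=-\int_0^t\delta A$ and $Y_I=-\int_0^t\delta I$. Apply
$\delta$ to the identities
\[
A=A_0+S_0-S-k_1\int_0^tA,\qquad I=I_0+\sigma\int_0^tA-k_2\int_0^tI
\]
and to $\log S=\log S_0-\int_0^t\lambda$. We obtain
\[
Y_A'+k_1Y_A=Ss+\omega l_A\int_0^tA,\qquad
Y_I'+k_2Y_I=\sigma Y_A+\omega l_I\int_0^tI ,
\]
and, taking $\beta_A,\beta_I$ right continuous and integrating by parts,
\[
s(t)=\sum_{j\in\{A,I\}}\Big(\beta_j(t)Y_j(t)+\int_{(0,t]}Y_j\,d(-\beta_j)\Big).
\]
The map $(Y_A,Y_I)\mapsto s$ preserves order, and
$|s(t)|\le\sum_j\max_{[0,t]}|Y_j|$. After variation of constants we have a
linear Volterra system for $(Y_A,Y_I)$. Its successive approximations, started
from zero, converge and are nonnegative. Hence $s\ge0$, and Proposition 2.2
applies to $(-s,-a,-i)$ with $\Sigma=0$.\eop

We return to the original time.

\stm{Theorem 2.6}\textit{Let the rates be at most $B$. Every optimal control in
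$(P)$ is normal in each of the following cases:}
\begin{enumerate}
\item[(a)] $T\le\log(1+B)/(5B)$;
\item[(b)] \textit{$\xi=0$, $T\le(\log B)^2/(1200B)$, and $B$ exceeds an
absolute constant;}
\item[(c)] \textit{$\xi=0$, $\beta_A$ and $\beta_I$ are nonincreasing, and
$T\le1$.}
\end{enumerate}

\stm{Proof}We apply Proposition 2.1. In case (a), Proposition 2.3 provides
$\vartheta(t)=(e^{5Bt}-1)/B$. In case (b), Proposition 2.4 with
$\tau=(\log B)^2/1200$ provides $\vartheta=\tau B^{34/\sqrt{1200}-1}$, which
tends to zero. In case (c), Proposition 2.5 provides $\vartheta(t)=t$.\eop

Only the bounds for $\beta_A$, $\beta_I$ and $\sigma$ were used.

\section{Optimal controls without multipliers}

The examples are built in the one-stage model. There the state does not depend
on $l_I$, so an optimal control has $l_I=0$. We write $l=l_A$, $\beta=\beta_A$ and
\[
M(l)=\max_{0\le t\le T}L(t;l),\qquad Q(l)=\int_0^TA(t;l)^2\,dt .
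\]
The idea is to set the capacity equal to a local minimum value of $M$.

\stm{Proposition 3.1}\textit{Let $0<l_-<1$ and
$\widehat L=\min_{[l_-,1]}M>L_0$. Let $Z$ be the set of points of $[l_-,1]$ at
which this minimum is attained. Assume that}
\begin{enumerate}
\item[(i)] $Z\subset(l_-,1)$;
\item[(ii)] \textit{for $l\in Z$, the maximum of $L(\cdot\,;l)$ is attained at
only one time;}
\item[(iii)] $\max_ZQ<\min_{[0,l_-]}Q$;
\item[(iv)] \textit{$Z$ is finite, or $Q'$ has no zero in $Z$.}
\end{enumerate}
\textit{Then, if $\alpha_1/\alpha_0$ is small enough, no optimal control is
normal.}

\stm{Proof}The admissible points of $[l_-,1]$ are those of $Z$. For small
$\alpha_1/\alpha_0$, (iii) shows that every optimal $l^*$ lies in $Z$, and (iv)
shows that $\partial_lJ=\alpha_0Q'/2+\alpha_1l$ has no zero in $Z$.

By (ii), $\mathcal T$ is a single point $t^*$. Suppose that
$\partial_lL(t^*;l^*)\ne0$. By (i) we can move $l^*$ within $(l_-,1)$ in the
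direction that lowers $L$ near $t^*$. Away from $t^*$ the constraint holds with
a margin, so a small move gives $M<\widehat L$. This is impossible, and hence
$\partial_lL(t^*;l^*)=0$. As $0<l^*<1$, \eqref{kkt} would now force
$\partial_lJ(l^*)=0$.\eop

\subsection{Constant rates}

\stm{Theorem 3.2}\textit{For every $T>1$ there are data with constant rates and
$\xi=0$ for which no optimal control in $(P)$ is normal.}

\stm{Proof}Fix $g\in(1/T,1)$ and $l_-=1/T$. Take
\[
\beta=2(1+g),\quad\beta_I=0,\quad\mu_A=\mu_I=1,\quad S_0=\tfrac12,\quad
A_0=\epsilon,\quad L_0=0,
\]
and $R_0=\frac12-\epsilon$. As $\epsilon\to0$, the function $A/\epsilon$ tends
to $e^{(g-l)t}$ in $C^1([0,T]\times[0,1])$. Hence $Q'<0$ on $[0,1]$ for small
$\epsilon$, and
\[
\frac{\mu_L}\epsilon L(t;l)\to
\frac{l\mu_L}{\mu_L+g-l}\big(e^{(g-l)t}-e^{-\mu_Lt}\big)
\]
uniformly, for each $\mu_L>1$. As $\mu_L\to\infty$, the maximum of the last
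expression over $t\in[0,T]$ tends, uniformly in $l$, to
\[
M_\infty(l)=l\max\{1,e^{(g-l)T}\}.
\]
The value $M_\infty(g)=g$ is smaller than both $M_\infty(1/T)=e^{gT-1}/T$ and
$M_\infty(1)=1$. Choosing $\mu_L$ large and then $\epsilon$ small, we obtain
(i). Then (iii) and (iv) follow from $Q'<0$.

For $l>0$ we have $L'(0)>0$ and
\[
(e^{\mu_Lt}L')'=le^{\mu_Lt}(\beta S-k_1)A .
\]
Since $S$ is strictly decreasing, the right-hand side changes sign at most
once, from positive to negative. So $L'$ has at most one zero, and this zero is
simple. This proves (ii).\eop

\stm{Remark 3.3}The example survives if $\sigma,\beta_I,I_0,L_0$ are given
small positive values, with $R_0$ adjusted and $\widehat L$ defined as the
minimum of $\max_tL$ over $[1/T,1]\times[0,1]$. Indeed, fix a small ratio
$\alpha_1/\alpha_0$. By compactness, the following properties are stable under
the perturbation. The minimum points have $1/T<l_A<1$. They are cheaper than
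every control with $l_A\le1/T$. At each of them $L'$ starts positive and has at
most one zero. Finally, $\partial J/\partial l_A<0$ on $U$. The proof of
Proposition 3.1 then applies in the variable $l_A$.

Multiplying $\alpha_0$ and $\alpha_1$ by the same factor changes neither the
optimal controls nor their normality. The explicit value of $T_{loc}$ in
\cite[Proposition 2.6]{M}, however, tends to infinity as this factor tends to
zero. That formula therefore cannot be used for arbitrarily small $\alpha_0$.
Theorem 2.6(a) gives a horizon that does not involve the weights.

\subsection{Time dependent rates}

For $T$ much smaller than $1$, detection has little direct effect on $A$. We
build an epidemic that amplifies this effect in three stages. A resonant
sequence of small waves magnifies it first. A quiet period then makes $\log A$
depend steeply on $l$. At the end, an outbreak occurs before the final time if
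$l$ is below a narrow window around $1/2$, and does not occur if $l$ is above
it. The resulting drop of $M$ creates the required local minimum.

\stm{Theorem 3.4}\textit{For all large $B$ there are one-stage data, with rates
at most $B$, for which no optimal control is normal, of each of the following
two kinds:}
\begin{enumerate}
\item[(I)] \textit{$\xi=0$ and $T\le(e/c_*^2+o(1))(\log B)^2/B$;}
\item[(II)] \textit{all rates except $\xi$ are constant and $T\le C(\log B)/B$,
where $C$ is an absolute constant.}
\end{enumerate}

\stm{Proof}We work in the fast time, which does not affect (i)--(iv). Take
$\mu_A=\mu:=1/e$, $\mu_I=1$ and $\beta_I=\mu_L=L_0=0$. The system becomes
\[
S'=-\beta SA+\xi R,\qquad A'=(\beta S-\mu-l/B)A,\qquad L'=lA/B,
\]
with $R=1-S-A-L$. We have to choose $\beta$ and $\xi$ with values in $[0,1]$.

\smallskip\noindent\textit{Step 1. The wave profile.}
We need a smooth, positive, even, $1$-periodic function $q(\theta)$ for which
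the monodromy matrix $H$ of
\[
\ddot x+q(\theta)x=0,
\]
acting on $(x,\dot x)$, has eigenvalues $-\rho$ and $-1/\rho$ with $\rho>1$.
Dots denote derivatives in $\theta$. Let $\bar q$ be the mean of $q$, and fix a
small $\eta>0$.

In case (I), let $q$ approximate point masses of size $4\cosh^2u_*$ at the
points of $\frac12+\mathbb Z$. In the limit, the trace of $H$ is
$2-4\cosh^2u_*=-2\cosh2u_*$, so $\rho=e^{2u_*}$. We can therefore arrange that
\begin{equation}\label{qbar}
\bar q/(\log\rho)^2\le(1+\eta)/c_*^2 .
\end{equation}
In case (II), let $q=\pi^2(1+\eta\cos2\pi\theta)$. For small $\eta$ this lies in
the first instability region of Mathieu's equation \cite{MW}, and
\begin{equation}\label{qpos}
\frac{d^2}{d\theta^2}\log q+q>0 .
\end{equation}

As $q$ is even, $H_{11}=H_{22}$ (see \cite{MW}), so
$H_{12}H_{21}=H_{11}^2-1>0$. Consequently the spectral projection
$\Pi=(H+\rho^{-1})/(\rho^{-1}-\rho)$ for the eigenvalue $-\rho$ has
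$\Pi_{12}\ne0$.

The waves will have a large period $h$. In case (I) we put
\begin{equation}\label{hdef}
h=\frac{e\bar q}{(1-2\eta)\log\rho}\,\log B .
\end{equation}
In case (II) we let $h$ be large and allow any $B\ge e^h$. Below, $c$, $C$ and
the implied constants do not depend on $h$, $B$ or $l\in[0,1]$. The symbol
$o(1)$ refers to $h\to\infty$, uniformly in $l$ and in the allowed $B$.

\smallskip\noindent\textit{Step 2. A reference epidemic.}
Let $u(t)=q(t/h)/(\mu h)^2$. In case (I), set $\xi=0$,
$\chi=(\mu+u'/u)/(1+u)$ and
\[
\bar S(t)=\exp\Big(-\eta-\int_0^t\chi u\,dt'\Big),\qquad
\bar A=u\bar S,\qquad\beta=\chi/\bar S .
\]
In case (II), set $\beta=1$ and
\[
\bar S=\mu+u'/u,\qquad\bar A=\mu u,\qquad
\xi=\frac{\bar S'+\bar S\bar A}{1-\bar S-\bar A}.
\]
By \eqref{qpos}, $0\le\xi\le Ch^{-2}$ for large $h$. In both cases
$(\bar S,\bar A)$ solves the system for $l=0$, and we take
$(S_0,A_0)=(\bar S(0),\bar A(0))$. The products $\beta\bar S$ and $\beta\bar A$
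are $h$-periodic, with
\[
\beta\bar S=\mu+O(1/h),\qquad\mu h^2\beta\bar A=q(t/h)+O(1/h).
\]

\smallskip\noindent\textit{Step 3. Amplification.}
Put $\theta=t/h$, $A=\bar Ae^x$, $S=\bar Se^{v/(\mu h)}$ and $\epsilon=hl/B$.
Let $w=0$ in case (I), and $w=hL$ in case (II). Then $\dot\epsilon=0$ and
\[
\begin{aligned}
\dot x&=h\beta\bar S\,(e^{v/(\mu h)}-1)-\epsilon,\\
\dot v&=-\mu h^2\beta\bar A\,(e^x-1)+\frac{\mu h^2\xi}{\bar S}
\Big[\Big(1-\bar Ae^x-\frac wh\Big)e^{-v/(\mu h)}-(1-\bar A)\Big],
\end{aligned}
\]
with $\dot w=0$ in case (I), and $\dot w=h\epsilon\bar Ae^x$ in case (II). This
vector field for $y=(x,v,w,\epsilon)$ is $1$-periodic in $\theta$ and vanishes
at $y=0$. As $h\to\infty$ it converges to
\[
\big(v-\epsilon,\ -q(\theta)(e^x-1),\ 0,\ 0\big),
\]
locally uniformly together with two derivatives in $y$. So the period maps
$\Phi_h$ converge in $C^2$ near their fixed point $0$.

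The limit of $\mathcal H_h=D\Phi_h(0)$ acts as $H$ on $(x,v-\epsilon)$ and as
the identity on $(w,\epsilon)$. Hence, for large $h$, $\mathcal H_h$ has a
simple dominant eigenvalue $-\rho_h\to-\rho$. By Cauchy's formula, its spectral
projection $\Pi_h$ satisfies
\[
\|(-\rho_h)^{-j}\mathcal H_h^j-\Pi_h\|\le C\rho^{-j/2},\qquad j\ge0 .
\]
With $e_4=(0,0,0,1)$, the first component of $\Pi_he_4$ tends to $-\Pi_{12}$.

Let $r>0$ be a small constant. It will be fixed in Step 4, and until then our
constants do not depend on it. Let $n$ be the largest integer such that
\[
(-1)^n\Pi_{12}<0,\qquad\rho_h^nh/B\le r .
\]
Then $\rho_h^nh/B\asymp r$ and $n\sim\log B/\log\rho$. In particular $n\ge ch$,
and $n\asymp h$ in case (I). We use the rates of Step 2 up to the time
$t_1=nh$. In case (I), \eqref{hdef} gives
$\int_0^{t_1}\chi u\sim n\bar q/(\mu h)\to1-2\eta$. Thus
\begin{equation}\label{S1}
\bar S(t_1)\to\mu e^{\eta},
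\end{equation}
and $0\le\beta\le1$ on $[0,t_1]$, as required.

Let $y_j=\Phi_h^j(\epsilon e_4)$. The norm
$|y|_h=\sup_{j\ge0}\rho_h^{-j}|\mathcal H_h^jy|$ is equivalent to the Euclidean
one, uniformly in $h$, and in this norm $\|\mathcal H_h\|=\rho_h$. Therefore
$|y_{j+1}|_h\le\rho_h|y_j|_h(1+C|y_j|_h)$. For small $r$, induction gives
\[
|y_j|_h\le2\rho_h^j|y_0|_h\le Cr\rho_h^{j-n},\qquad0\le j\le n .
\]
By the chain rule,
\[
\|D\Phi_h^n(y_0)-\mathcal H_h^n\|\le\prod_{j<n}(\rho_h+C|y_j|_h)-\rho_h^n
\le Cr\rho_h^n .
\]
So $\partial_ly_n=(h/B)(-\rho_h)^n\big(\Pi_he_4+O(r)+o(1)\big)$. By the choice
of the parity of $n$,
\begin{equation}\label{amp}
\partial_lx_n\ge cr,\qquad|v_n|+|\partial_lv_n|\le Cr .
\end{equation}
Since $|y(\theta)|\le C|y_j|$ on $[j,j+1]$, we also have
\begin{equation}\label{small}
A\asymp h^{-2}\ \text{on }[0,t_1],\qquad\int_0^{t_1}|A-\bar A|\,dt\le C/h .
\end{equation}

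\smallskip\noindent\textit{Step 4. The quiet period.}
On $(t_1,t_2)$, where $t_2=t_1+n\sqrt h$, take $\xi=0$ and
$\beta=b:=\mu/\bar S(t_1)\le1$. In case (II) we have $b=1$, because $\dot q$
vanishes at the integers. Put
\[
S_c=(\mu+l/B)/b,\qquad\varphi(S)=S-S_c\log S .
\]
The quantity $A+\varphi(S)$ is conserved. Let $S_1,A_1$ be the values at $t_1$,
and let $S_\infty<S_c$ solve
\[
\varphi(S_\infty)=\varphi(S_1)+A_1 .
\]
We have $S_1-S_c=O(r/h+1/B)$ and $A_1\asymp h^{-2}$, and $\varphi$ has a
nondegenerate minimum at $S_c$. Hence $S_c-S_\infty\asymp1/h$. Differentiating
in $l$ and using \eqref{amp}, we get
\[
\Big(1-\frac{S_c}{S_\infty}\Big)\partial_lS_\infty
=A_1\partial_lx_n+\frac{S_1-S_c}{\mu h}\,\partial_lv_n+O(1/B)
\ge\frac{cr-Cr^2}{h^2}-\frac CB .
\]
Now fix $r$ so small that $cr-Cr^2>0$. For large $h$, the decay rate
$\Gamma(l)=b(S_c-S_\infty)$ then satisfies
\begin{equation}\label{Gam}
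\Gamma\asymp1/h,\qquad\Gamma'\ge c/h .
\end{equation}

From $S'=-bSA$ we obtain
\begin{equation}\label{quiet}
b\int_{t_1}^{t_2}A\,dt\le\log(S_1/S_\infty)\le C/h .
\end{equation}
The function $A=\varphi(S_\infty)-\varphi(S)$ is concave in $S$, so
$S-S_\infty\le(S_1-S_\infty)A/A_1\le ChA$. With \eqref{quiet} this gives
$0\le\int_{t_1}^{t_2}(S-S_\infty)\,dt\le C$. Since
$(\log A)'=-\Gamma+b(S-S_\infty)$, we conclude that
\begin{equation}\label{A2}
A(t_2;l)\asymp h^{-2}\exp\big(-\Gamma(l)\,n\sqrt h\big).
\end{equation}

\smallskip\noindent\textit{Step 5. The outbreak.}
After $t_2$ take $\beta=1$. In case (I) keep $\xi=0$ and put
$g=\bar S(t_1)-\mu$. In case (II) take $\xi=1$ and put $g=1-\mu$. By
\eqref{S1}, $c\le g\le1$. Define the horizon $\tau$ by
\[
g(\tau-t_2)=2\log h+\Gamma(\tfrac12)\,n\sqrt h .
\]
Then $\tau-t_2=O(n/\sqrt h)$, and
\begin{equation}\label{tau}
\tau=nh(1+o(1)).
\end{equation}
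We compare $A$ with $\widetilde A(t)=A(t_2)e^{g(t-t_2)}$. On $[t_2,\tau]$,
\[
\log(\widetilde A/A)=\int_{t_2}^t(g+\mu-S)\,dt'+o(1).
\]
In case (I) the integrand is $S(t_2)-S+O(1/h)$. The last term contributes
$O(h^{-1/2})$, and $0\le S(t_2)-S(t)\le\int_{t_2}^tA$. In case (II) the
integrand is $A+L+R\ge0$. Here $\int L\le\tau^2/B=o(1)$, and
$\int R\le1+\int A$ because $R'=\mu A-R$. In both cases we get first the left
and then the right inequality in
\begin{equation}\label{lin}
A\le C\widetilde A,\qquad\log(\widetilde A/A)\le C(1+\widetilde A).
\end{equation}

Let $l_\pm=\frac12\pm h^{3/4}/n=\frac12+o(1)$. By \eqref{Gam} and \eqref{A2},
\[
\log\widetilde A(\tau;l)\ge ch^{1/4}-C\ \text{ for }l\le l_-,\qquad
\log\widetilde A(\tau;l_+)\le C-ch^{1/4}.
\]
Put $F_1=\int_{t_2}^\tau A$ and $Q_1=\int_{t_2}^\tau A^2\le F_1$. For
$l\le l_-$, the function $\widetilde A$ passes through $[\frac12,1]$. This takes
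a time at least $\log2$, during which $A\ge c$ by \eqref{lin}. So there is a
constant $c_1>0$ such that
\begin{equation}\label{step}
Q_1\ge c_1\ \text{on }[0,l_-],\qquad
F_1(l_+)\le C\widetilde A(\tau;l_+)=o(1).
\end{equation}

\smallskip\noindent\textit{Step 6. Verification of (i)--(iv).}
Let $F_0=\int_0^{t_1}\bar A\asymp n/h$ and $Q_0=\int_0^{t_1}\bar A^2$. These
numbers do not depend on $l$. For $l>0$ the function $L$ is strictly
increasing, so (ii) holds and $M(l)=L(\tau;l)$. By \eqref{small} and
\eqref{quiet},
\[
BM(l)=l\big(F_0+F_1(l)\big)+o(1),\qquad Q(l)=Q_0+Q_1(l)+o(1).
\]
Since $(l_+-l_-)F_0=O(h^{-1/4})$, it follows from \eqref{step} that
\[
B\big(M(l)-M(l_+)\big)=(l-l_-)F_0+lF_1(l)+o(1).
\]
For $l\in Z$ the left-hand side is nonpositive. As $F_0\ge c$, we deduce that
$l=l_-+o(1)<1$ and $Q_1(l)\le F_1(l)=o(1)$. Comparison with \eqref{step} gives
$l\ne l_-$, hence (i), and it also gives (iii). Finally, $M$ is analytic and,
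by (i), not constant, so $Z$ is finite.

Thus Proposition 3.1 applies, with $T=\tau/B$. In case (I), \eqref{qbar},
\eqref{hdef} and \eqref{tau} give
\[
\tau\le\Big(\frac{1+\eta}{1-2\eta}\,\frac e{c_*^2}+o(1)\Big)(\log B)^2 ,
\]
and $\eta$ is arbitrarily small. In case (II), $\beta=1$ in all three stages.
Fixing one sufficiently large $h$, we get $\tau\le C\log B$ for all
$B\ge e^h$.\eop

The examples in Theorem 3.4 also work with a small $\mu_L>0$, since (i), (iii)
and the inequality $L'>0$ for $l\ge l_-$ are stable under perturbation.

\section{Determination of the critical horizons}

It remains to show that the constant $e/c_*^2$ in Theorem 3.4(I) is the best
possible for the one-stage model.

\stm{Lemma 4.1}\textit{Let $f,g\ge0$ be integrable, and let $x'=gv$, $v'=-fx$.
There is an absolute constant $C$ such that}
\[
|(x,v)(t)|\le C\,|(x,v)(t_0)|\exp\Big(\frac{c_*}2\int_{t_0}^t(f+g)\,dt'\Big),
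\qquad t\ge t_0 .
\]

\stm{Proof}For a nonzero solution, write $x=r\cos\phi$, $v=-r\sin\phi$. Then
\[
\phi'=f\cos^2\phi+g\sin^2\phi,\qquad(\log r)'=(f-g)\sin\phi\cos\phi .
\]
Let $\psi=\max\{\psi_1,\psi_2\}$, where
\[
\psi_1=\tan\phi-\frac{c_*}{2\cos^2\phi},\qquad
\psi_2=-\cot\phi-\frac{c_*}{2\sin^2\phi}.
\]
The function $\psi$ is continuous and $\pi/2$-periodic. If $\Psi'=\psi$, then
\[
(\log r-\Psi(\phi))'\le c_*(f+g)/2 .
\]
It suffices to show that $\Psi$ is bounded. Choose $\phi_0\in(0,\pi/4)$ with
$\cot\phi_0=e^{u_*}$, so that $\tan2\phi_0=c_*$. The difference $\psi_1-\psi_2$
has the sign of $\sin2\phi+c_*\cos2\phi$, so $\psi=\psi_1$ on
$[-\phi_0,\pi/2-\phi_0]$. The integral of $\psi$ over this period is
\[
\log\cot\phi_0-\frac{c_*}2(\cot\phi_0+\tan\phi_0)=u_*-c_*\cosh u_*=0 .
\]
\eop

\stm{Proposition 4.2}\textit{Consider the one-stage model with $\xi=0$, in the
fast time. For every $\eta>0$ there is $C_\eta$ such that, for $\tau\ge2$,}
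\[
|\delta A|\le\omega\,\tau^{C_\eta}\exp\big(c_*\sqrt{e^{\eta-1}\tau}\big)\,A
\quad\textit{on }[0,\tau].
\]

\stm{Proof}We may assume $S_0,A_0>0$. Then
\[
a'=\beta Ss-\omega l,\qquad s'=-\beta Aa .
\]
On a subinterval of $[0,\tau]$, let $G=\int\beta S$ and $\Lambda=\int\beta A$.
Both are at most $\tau$. Apply Lemma 4.1 to the homogeneous system in the
variables $(a,\gamma s)$, where $\gamma^2=(G+1/\tau)/(\Lambda+1/\tau)$. We have
$1/(2\tau)\le\gamma\le2\tau$ and $(G+1/\tau)(\Lambda+1/\tau)\le G\Lambda+3$.
So the evolution matrix over this interval, or over any part of it, has norm at
most
\begin{equation}\label{prop}
C\tau\exp\big(c_*\sqrt{G\Lambda}\big).
\end{equation}

We split $[0,\tau]$ into five intervals, some possibly empty. Let $t_4$ be the
first time at which $S\le\tau^{-2}$, or $t_4=\tau$ if there is none. Let $t_1$
and $t_3$ be the first and last times in $[0,t_4]$ at which $A\ge\tau^{-2}$, or
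$t_1=t_3=0$ if there are none. Let $t_2$ be the first time in $[t_1,t_3]$ at
which $S\le k_1e^{-\eta}$, or $t_2=t_3$ if there is none.

On $(0,t_1)$, $(t_3,t_4)$ and $(t_4,\tau)$ we have $G\Lambda\le1$. On the other
two intervals $\Lambda\le2\log\tau$, and we use $(\log A)'=\beta S-k_1$.

On $(t_1,t_2)$ this gives $G\le k_1\tau+2\log\tau$. Moreover
$k_1e^{-\eta}\le S(t_2)\le e^{-\Lambda}$, so $k_1\Lambda\le e^{\eta-1}$. Hence
\[
G\Lambda\le e^{\eta-1}\tau+4(\log\tau)^2 .
\]
On $(t_2,t_3)$ we have $(\log A)'\le-\eta\beta S$. So $\eta G\le2\log\tau$ and
$G\Lambda\le4(\log\tau)^2/\eta$.

Multiplying the five bounds \eqref{prop} and using variation of constants, we
obtain the assertion.\eop

\stm{Theorem 4.3}\textit{There is an absolute constant $C$ such that, for all
large $B$,}
\[
\frac{\log(1+B)}{5B}\le T_{all}(B)\le C\,\frac{\log B}B ,
\]
\[
\frac{(\log B)^2}{1200\,B}\le T_{imm}(B)\le T_{one}(B)
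=\Big(\frac e{c_*^2}+o(1)\Big)\frac{(\log B)^2}B ,
\]
\[
1\le T_{mon}(B)\le1+o(1).
\]
\textit{The first and third lines remain true if the corresponding classes are
restricted to constant transmission rates.}

\stm{Proof}The lower bounds for $T_{all}$, $T_{imm}$ and $T_{mon}$ are Theorem
2.6, and $T_{imm}\le T_{one}$ by definition. The upper bounds and the last
assertion follow from Theorems 3.2 and 3.4.

For the lower bound on $T_{one}$, let $K<e/c_*^2$ and choose $\eta>0$ with
$c_*^2e^{\eta-1}K<1$. For $\tau=K(\log B)^2$, the coefficient of $A$ in
Proposition 4.2 tends to zero as $B\to\infty$. By Proposition 2.1,
$T_{one}(B)\ge K(\log B)^2/B$ for large $B$.\eop

\section{Conclusions}

Under the general assumptions of \cite{M}, the optimality conditions for $(P)$
are local in time, and the order $(\log B)/B$ of the horizon cannot be
improved. Permanent immunity gains exactly one more factor $\log B$. If the
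transmission rates are also nonincreasing, a horizon independent of the rates
is available, and the best one is the reciprocal of the largest admissible
detection rate.

The examples also affect the approximation of $(P)$. The penalized problems in
\cite{M} have multipliers
$\alpha_2\varepsilon^{-1}(L_\varepsilon^*-\widehat L)^+$, and their solutions
converge to a chosen optimal control. In our examples the integrals of these
multipliers tend to infinity, since otherwise a weak* limit would satisfy
\eqref{kkt}. In addition, any decrease of $\widehat L$ makes all controls with
$l_A\ge l_-$ inadmissible, so by (iii) the optimal cost jumps.

These are worst-case results, and each example uses a specially chosen
capacity. We have not determined the leading constants for $T_{all}$ and
$T_{imm}$. For the class in which all rates are constant and waning is allowed,
our results only place the critical horizon between $\log(1+B)/(5B)$ and
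$1+o(1)$.

\end{document}
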